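\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the spectral gap of affine-constrained\\ sparse subspace clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse subspace clustering solves an $\ell_1$ self-representation problem and
applies spectral clustering to the solution. Its usual analysis rests on
excluding connections between different subspaces. We analyze the complete
method in a regime where such connections can occur. The data are $n$
independent noiseless unit vectors, with a density bounded above and below, on
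$K$ fixed linear subspaces of a common dimension $d\ge3$, any two of which meet
in codimension at least two. We prove that the $(K+1)$-st eigenvalue of the
normalized Laplacian has exact order $n^{-2/(d-1)}$ in probability, and that the
first $K$ eigenvalues are of smaller order. Consequently, spectral clustering
mislabels a vanishing fraction of the points, at an explicit rate and with no
post-processing. For the affine-constrained model, these results hold
simultaneously for every regularization parameter and every optimal solution.
They also hold for the original noiseless model without the affine constraint.
\end{abstract}

\section{Introduction}

Given data $A=[a_1,\dots,a_n]\in\R^{m\times n}$ and the all-ones vector $e$, the
affine-constrained model of sparse subspace clustering (SSC) is
\begin{equation}\label{eq:aff}
\min_{X\in\R^{n\times n}}\Big\{\tfrac12\|A-AX\|_F^2+\lambda\|X\|_1\ \Big|\
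{\rm Diag}(X)=0,\ X^\top e=e\Big\}.
\end{equation}
For $\lambda=0$, we read \eqref{eq:aff} as the minimization of $\|X\|_1$ under
the additional constraint $AX=A$. We also treat the noiseless linear model
\begin{equation}\label{eq:lin}
\min_{X\in\R^{n\times n}}\big\{\|X\|_1\mid AX=A,\ {\rm Diag}(X)=0\big\}.
\end{equation}
Both models are due to Elhamifar and Vidal \cite{EV}. From a solution $X$ one
forms the affinity matrix $W=|X|+|X|^\top$, the degrees $\deg=We$, and the
normalized Laplacian $I-{\rm Diag}(\deg)^{-1}W$, whose eigenvalues we denote by
$0=\gamma_1\le\dots\le\gamma_n$. The $K$ clusters are obtained by applying
$K$-means to the first $K$ eigenvectors.

Problem \eqref{eq:aff} can be solved efficiently. Pourkamali-Anaraki et al.\
\cite{PFB} computed the proximal mapping of its regularizer. Li, Lin and Toh
\cite{LLT} described the B-subdifferential of that mapping and built a
semismooth Newton solver, which they tested on data with many more points than
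features. This raises the question of what an accurate solution is worth in that
regime: do its leading eigenvectors recover the subspaces, and for which
$\lambda$?

Most of the theory of SSC concerns the absence of \emph{false connections}, that
is, of nonzero entries of $X$ that join different subspaces. Elhamifar and Vidal
\cite{EV} proved it for independent subspaces. Soltanolkotabi and Cand\`es
\cite{SC} allowed intersections, although the affinity between subspaces that
their result for random points tolerates tends to zero as $n$ grows. Wang and Xu
\cite{WX} treated noise. This property does not imply correct clustering, since
Nasihatkon and Hartley \cite{NH} showed that the graph on a single subspace can
be disconnected when $d\ge4$. Wang, Wang and Singh \cite{WWS} repaired this by a
merging step, under conditions that exclude false connections. For the affine
model, Li, You and Vidal \cite{LYV} showed that some optimal solution has
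connected clusters when suitable points lie inside the convex hull of their
cluster, which never happens for distinct unit vectors. Intersections have been
handled for graphs with explicit weights, built from local principal components
\cite{ALZ}, angle constraints \cite{GHL} or distances \cite{BS}. The weights of
SSC are harder to control. They solve an optimization problem, they can be
arbitrarily small, and a typical column has a bounded number of nonzero entries.

We work under the following model. Write $S_k$ for the unit sphere of a subspace
$V_k$, and put $D=d-1$ and $\rho=n^{-1/D}$.

\begin{assumption}\label{as}
The linear subspaces $V_1,\dots,V_K\subseteq\R^m$ are fixed, have a common
dimension $d\ge3$, and satisfy
\[
\chi:=\min_{k\ne l}\,\big(d-\dim(V_k\cap V_l)\big)\ge2
\qquad(\chi:=d\text{ if }K=1).
\]
The points $a_i$ are independent and have a common fixed density with respect to
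the $D$-dimensional surface measure on $\bigcup_kS_k$. This density is bounded
above and bounded away from zero.
\end{assumption}

Under Assumption \ref{as}, we prove in Theorem \ref{thm:gap} that, up to factors
bounded in probability, $\gamma_{K+1}$ equals $\rho^2$ and $\gamma_K$ is at most
$\theta_n\rho^2$, where
\begin{equation}\label{eq:theta}
\theta_n=\begin{cases}
1/\log n&\text{if }\chi=2,\\
(\log n/n)^{(\chi-2)/D}&\text{if }2<\chi<d,\\
0&\text{if }\chi=d.
\end{cases}
\end{equation}
Theorem \ref{thm:clust} deduces that the fraction of mislabeled points is
$O(\theta_n)$ in probability. One event serves for all $\lambda\ge0$ and all
optimal solutions. False connections do occur as soon as two subspaces share a
plane (Remark \ref{rem:false}), so these conclusions cannot be reached by
excluding them. To our knowledge, neither the order of the spectral gap of SSC
nor its consistency in this regime was previously known.

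The starting point is that each column of $X$ defines a step of a random walk
whose drift is at most its mean squared length. A maximum principle then shows
that the walk can be steered along entries that are not too small, unless
several data points lie in a very thin shell. This argument is modeled on
discrete Alexandrov--Bakelman--Pucci estimates \cite{KT} and their use for
balanced random walks \cite{BD}. We pass from paths to eigenvalues by combining
a Sobolev-type estimate with H\"older's inequality, as is done for degenerate
random conductances \cite{ADS,FHS}.

Section \ref{sec:local} describes the columns of $X$, and Section
\ref{sec:paths} constructs the paths. The eigenvalues are estimated in Section
\ref{sec:gap} and the clustering error in Section \ref{sec:clust}. Section
\ref{sec:concl} lists what remains open.

\medskip
\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$, the closed ball is
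$B(u,r)$, and $P_k$ is the orthogonal projector onto $V_k$. For $u\in S_k$, let
$\Delta(u)=\min_{l\ne k}\dist(u,V_l)$, with $\Delta=1$ if $K=1$. A
\emph{solution} is any optimal $X$ of \eqref{eq:aff}, for any $\lambda\ge0$, or
of \eqref{eq:lin}. Positive constants $c,C$ may change from line to line. They
may depend on the subspaces and the density, but never on $n$, $\lambda$ or $X$.
We always take $n$ sufficiently large. A dyadic number is a power of two. The
$\gamma_j$ are the min-max values of $\E(f)/\|f\|_W^2$ over $f\in\R^n$, where
\[
\E(f)=\sum_{i,j}|X_{ji}|(f_i-f_j)^2,\qquad \|f\|_W^2=\sum_i\deg_if_i^2 .
\]

\section{Local structure of the solutions}\label{sec:local}

The two models are treated in parallel. For \eqref{eq:aff}, let $Z=\{a_i\}$ and
\[
p(a_i,a_j)=(X_{ji})_+\big/\textstyle\sum_l(X_{li})_+ .
\]
For \eqref{eq:lin}, let $Z=\{\pm a_i\}$ and
\[
p\big(\pm a_i,\pm{\rm sign}(X_{ji})a_j\big)=|X_{ji}|\big/\textstyle\sum_l|X_{li}|,
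\]
with all other values zero. In both cases, $p(z,\cdot)$ is a probability vector
on $Z\setminus\{z\}$ and the denominator is at least one. Put $Z_k=Z\cap S_k$.
We regard $f\in\R^n$ and $\deg$ as functions on $Z$, even ones in the second
case. The local energies
\[
\E(f;B)=\sum_{z,z'\in Z\cap B}p(z,z')(f(z)-f(z'))^2
\]
then satisfy $\E(f;\R^m)\le2\E(f)$.

Let $r_0=C(\log n/n)^{1/D}$ with $C$ large, and let $\Omega$ be the following
event.
\begin{itemize}[leftmargin=2em]
\item Every point of each $S_k$ is within $r_0$ of at least two data points on
$S_k$.
\item Every ball of radius $r_0$ contains at most $C'\log n$ of the points
$\pm a_i$, and these $2n$ points are at least $\rho^{9/4}$ apart.
\item No data point lies on two subspaces. No hyperplane that misses the origin
contains more than $d$ of the points $\pm a_i$ of one $S_k$.
\end{itemize}
The covering and counting statements follow from Chernoff bounds on a net. The
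separation fails with probability at most $Cn^2\rho^{9D/4}=Cn^{-1/4}$, and the
last item holds almost surely. Thus $\Pr(\Omega)\to1$.

For model \eqref{eq:lin} on a single subspace, part (a) below is the polytope
description of SSC used in \cite{NH}.

\begin{proposition}\label{prop:local}
There is a constant $C_0$ such that, with $\bar r=C_0r_0$, the following holds
on $\Omega$ for every solution. For each $z\in Z$, with corresponding column $x$
of $X$, there are a unit vector $\nu_z$ and a radius $r_z\le\bar r$ with these
properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item We have $|z-\nu_z|\le r_z\le|z'-\nu_z|$ for all $z'\in Z\setminus\{z\}$.
The second inequality is an equality when $p(z,z')>0$, and there are at most
$Kd$ such points $z'$.
\item The drift $v_z:=\sum_{z'}p(z,z')(z-z')$ satisfies
$|v_z|\le\sum_{z'}p(z,z')|z-z'|^2$.
\item If $z\in Z_k$ and $\Delta(z)>\bar r$, then $\nu_z\in S_k$ and $x$ is
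supported on data points of $S_k$.
\item We have $1\le\|x\|_1\le2$. In model \eqref{eq:aff}, the negative entries
of $x$ have total size at most $C\bar r^2$ and belong to points of
$B(-z,\bar r)$.
\end{enumerate}
In particular, $1\le\deg(z)\le C\log n$.
\end{proposition}

\begin{proof}
By symmetry we may assume $z=a_i\in S_k$. A feasible column $x$ is optimal if
and only if there is a multiplier $(y,w)$ with
\begin{equation}\label{eq:kkt}
z-\sum_jx_ja_j=\lambda y,\qquad \ip{y}{a_j}-w\in\partial|x_j|\quad(j\ne i),
\end{equation}
where $\lambda=w=0$ in model \eqref{eq:lin}. A multiplier for one optimal column
is a multiplier for all of them.

We have $y\ne0$. This is clear for \eqref{eq:lin}. For \eqref{eq:aff}, $y=0$
would force $x\ge0$ and make $z$ a convex combination of other unit vectors.
Moreover, \eqref{eq:kkt} and $\|x\|_1\ge1$ give
\begin{equation}\label{eq:top}
\ip yz=\lambda|y|^2+\|x\|_1+w\ \ge\ 1+w=\max_{z'\in Z\setminus\{z\}}\ip y{z'},
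\end{equation}
and the maximum is attained wherever $p(z,z')>0$. The same facts hold when only
the data on some of the subspaces, including $V_k$, are used.

\textbf{(i) A restricted problem.} Fix a large constant $\Theta$. Let $t$ be the
smallest of $r_0,\Theta r_0,\dots,\Theta^{K-1}r_0$ for which no $\dist(z,V_l)$
lies in $(t,\Theta t]$, and put $\mathcal K=\{l\mid\dist(z,V_l)\le t\}$. The
constants in this step do not depend on $\Theta$. Restrict the column problem to
the data on the subspaces indexed by $\mathcal K$. It is feasible on $\Omega$,
and it has a multiplier with $y\in\sum_{l\in\mathcal K}V_l$. Let $\nu=y/|y|$.

The distance to an intersection of fixed subspaces is at most a constant times
the largest distance to one of them. Hence there is a unit vector
$z^0\in\bigcap_{l\in\mathcal K}V_l$ with $|z-z^0|\le Ct$. Write
$\nu=\alpha z^0+\xi$ with $\xi\perp z^0$. For $l\in\mathcal K$ we have
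$|P_l\nu|^2=\alpha^2+|P_l\xi|^2$. Also
$\max_{l\in\mathcal K}|P_l\xi|\ge c|\xi|$, because
$\xi\in\sum_{l\in\mathcal K}V_l$. Apply \eqref{eq:top} to a data point other
than $z$ near the normalization of $P_l\nu$. This gives
\[
(1-r_0^2/2)\sqrt{\alpha^2+c^2|\xi|^2}\ \le\ \ip\nu z\ \le\
\alpha\ip{z^0}{z}+Ct|\xi| .
\]
It follows that $\alpha>0$ and, after squaring, that $|\xi|\le Ct$. Thus
$|\nu-z|\le Ct$. Consequently, among the other data points of $S_k$, the
function $\ip\nu\cdot$ takes a value at least $1-Ct^2$ and a value at most
$-1+Ct^2$.

\textbf{(ii) The full problem.} For $l\notin\mathcal K$ we have
$|P_l\nu|^2\le1-(\Theta-C)^2t^2$. If $\Theta$ is large, all values of
$\ip\nu\cdot$ on $S_l$ lie strictly between the two values just found. The
omitted points therefore satisfy $|\ip y{a_j}-w|<1$. So $(y,w)$ is a multiplier
of the full problem, and every optimal column vanishes on the omitted points.

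Take $\nu_z=\nu$ and $r_z=\min_{z'\ne z}|z'-\nu|\le Ct$. Then (a) follows from
\eqref{eq:top} and the last item of $\Omega$. If $\Delta(z)>\Theta r_0$, then
$\mathcal K=\{k\}$, which gives (c). In model \eqref{eq:aff}, a point with
$x_j<0$ minimizes $\ip\nu\cdot$ over the other data points, so it lies within
$Ct$ of $-z$.

\textbf{(iii) The drift.} Note that
$2\ip{v_z}z=\sum_{z'}p(z,z')|z-z'|^2\le4\bar r^2$. In model \eqref{eq:lin} we
have $v_z=(1-1/\|x\|_1)z$, which gives (b) and (d). In model \eqref{eq:aff}, let
$x^-$ be the total size of the negative entries. From $e^\top x=1$ and
\eqref{eq:kkt},
\[
(1+x^-)\,v_z=\lambda y+\sum_{x_j<0}|x_j|(z-a_j).
\]
Every summand $b$ on the right satisfies $|b|\le2\ip bz$, and (b) follows.
Taking the inner product with $z$ gives $x^-\le2\bar r^2(1+x^-)$, which proves
(d).

Finally, a column can use $z$ only if its point lies within $2\bar r$ of
$\pm z$. This bounds the degrees.
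\end{proof}

Let $p'$ be any probability vector on $Z\setminus\{z\}$. By (a), the mean of
$|z'-\nu_z|^2$ under $p(z,\cdot)$ is at most its mean under $p'$. Expanding
around $z$ and using (b), we obtain
\begin{equation}\label{eq:comp}
(1-2r_z)\sum_{z'}p(z,z')|z'-z|^2\le
\sum_{z'}p'(z')|z'-z|^2+2r_z\Big|\sum_{z'}p'(z')(z'-z)\Big| .
\end{equation}

\section{Construction of paths with large weights}\label{sec:paths}

Call $z\to z'$ an \emph{$\varepsilon$-step} if $p(z,z')\ge\varepsilon$. An
\emph{$\varepsilon$-path} consists of such steps, traversed in either direction.
If an $\varepsilon$-path in $B$ joins $z$ and $z'$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:path}
(f(z)-f(z'))^2\le\varepsilon^{-1}\,\#(Z\cap B)\,\E(f;B).
\end{equation}
Every event in this section is defined by the positions of the points alone.
This is why the results hold for all solutions at once.

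\subsection{Descent towards a target}

For an integer $q\ge2$, put $\Lambda=2^{q^2}(13+8Kd)$, and define the thin shell
\[
\Pi(z,u,r)=\{z'\in B(z,\Lambda r)\mid 0\le\ip u{z-z'}\le\Lambda^2r^2\}.
\]

\begin{lemma}\label{lem:descent}
Assume $\Omega$. Let $z\in Z$, let $u$ be a unit vector, and let
$|z-u|\le R\le2$ and $r\le R/(3\Lambda)$. Suppose that every
$z'\in Z\cap B(z,\Lambda r)$ has $r_{z'}\le r$ and is at distance at least
$\varepsilon R$ from the rest of $Z$. If $\Pi(z,u,r)$ contains fewer than $q$
points of $Z$, then an $\varepsilon$-path in $B(z,2\Lambda r)$ joins $z$ to a
point strictly closer to $u$.
\end{lemma}

\begin{proof}
Let $U$ consist of $z$ and all points reachable from $z$ by $\varepsilon$-steps
that start in $B(z,\Lambda r)$. Such steps have length at most $2r$, so
$U\subseteq B(z,2\Lambda r)$. Suppose the conclusion fails. Then $z$ maximizes
$\ip u\cdot$ on $U$.

For $|\xi|\le\Lambda r/2$, any maximizer $z'$ of $\ip{z+u+\xi}{\cdot}$ on $U$
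satisfies
\[
\tfrac12|z-z'|^2+\ip u{z-z'}\le|\xi|\,|z-z'| ,
\]
and hence lies in $\Pi(z,u,r)$. So fewer than $q$ points occur as maximizers.
Two of them tie only on a hyperplane of vectors $\xi$. A ball always contains a
ball of half its radius on one side of a given hyperplane. Treating the pairs in
turn, we find a ball $B(\xi_0,\varrho)$, with
$\varrho=2^{-q^2}\Lambda r=(13+8Kd)r$, throughout which one point $z'$ is a
maximizer.

Put $b=z+u+\xi_0$. Every $\varepsilon$-step $z'\to z''$ ends in $U$, so
\[
\ip b{z'-z''}\ge\varrho\,|z'-z''| .
\]
For any other $z''\in Z$ we have $\ip b{z'-z''}\ge-2R|z'-z''|$, because
$|b-2z'|\le R+3\Lambda r\le2R$ and $\ip{z'}{z'-z''}\ge0$.

Let $s=\sum_{z''}p(z',z'')|z'-z''|$, so that $s\ge\varepsilon R$. The terms with
$p(z',z'')<\varepsilon$ contribute at most
$2Kd\,r\varepsilon\le2Kd(r/R)s\le s/2$ to this sum. Averaging the two
inequalities with the weights $p(z',\cdot)$ gives
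\[
\ip b{v_{z'}}\ge\varrho s/2-4Kd\,rs=\tfrac{13}2rs .
\]
On the other hand $|b|\le3$, and Proposition \ref{prop:local}(b) gives
$|v_{z'}|\le2rs$. Hence $\ip b{v_{z'}}\le6rs$, a contradiction.
\end{proof}

We will need the area of the shell. Suppose that $|P_lu|\ge1/2$, and that
$B(z,\Lambda r)$ is at distance at least $R'$ from the two points
$\pm P_lu/|P_lu|$. Use polar coordinates on $S_l$ with these points as poles.
The polar angle on $\Pi(z,u,r)$ ranges over a set of length at most $Cr^2/R'$,
and each parallel meets $B(z,\Lambda r)$ in measure at most $Cr^{D-1}$. Thus
\begin{equation}\label{eq:area}
{\rm area}\big(\Pi(z,u,r)\cap S_l\big)\le C_q\,r^{D+1}/R' .
\end{equation}

\subsection{Paths away from the intersections}

Descent brings a path near its target. To join two such paths, we use a
configuration that is connected in every solution.

Let $\ell\ge16$ be dyadic and $\zeta=10^{-3}/\ell$. Let $Y\subset\mathbb Z^D$
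consist of the points of $(2\mathbb Z)^D$ of norm at most $\ell-3$, together
with the midpoints of those pairs of them that are at distance two. For
$u\in S_k$, identify $\R^D$ with the tangent space at $u$. We say that there is
a \emph{grid at $u$} if $Z_k\cap B(u,\ell\rho)$ consists of exactly one point
within $\zeta\rho$ of $u+\rho\eta$ for each $\eta\in Y$.

\begin{lemma}\label{lem:grid}
Assume $\Omega$. Suppose that there is a grid at $u$, that $B(u,\ell\rho)$
contains no other point of $Z$, and that $r_z\le\ell\rho$ at every grid point.
Then any two grid points are joined by a $\frac14$-path in the grid.
\end{lemma}

\begin{proof}
Let $z$ correspond to a midpoint and $z_\pm$ to its two ends. It suffices to
show $p(z,z_\pm)\ge1/4$, since any lattice point in $Y$ can be moved to the
origin one coordinate at a time.

Apply \eqref{eq:comp} with $p'$ uniform on $\{z_+,z_-\}$. It gives
$\sum_{z'}p(z,z')|z'-z|^2\le1.005\rho^2$. We have $|z_\pm-z|^2\ge0.999\rho^2$,
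and all other points are at distance at least $1.4\rho$ from $z$. Since
$t\le2(t^2-1)$ for $t\ge1.4$, it follows that
\[
\sum_{z'\ne z_\pm}p(z,z')|z'-z|\le0.012\rho .
\]
Hence $p(z,z_+)+p(z,z_-)\ge0.99$. As $|v_z|\le2\rho^2$, we also get
$|p(z,z_+)-p(z,z_-)|\le0.02$.
\end{proof}

Fix $\kappa=200D^2$ and a dyadic $L_*$ within a factor two of
$\rho^{-1/(100D^2)}$. We use three lengths, all much larger than $\bar r$:
\[
t_1=20L_*\rho,\qquad t_2=L_*^2\rho,\qquad t_3=L_*^4\rho .
\]

\begin{proposition}\label{prop:block}
There is a constant $L_0\ge4$ with the following property. For each $g\in S_k$
and dyadic $L\in[L_0,L_*]$, there is an event $G(g,L)$ of probability at least
$1-CL^{-(\kappa-2)D}$ on which the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The set $Z_k$ has a point in $B(g,L\rho/2)$, and at most $L^{D+1}$ points
in $B(g,8L\rho)$.
\item If $\Omega$ holds and $\Delta(g)\ge t_1$, then for every solution, any two
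points of $Z_k\cap B(g,L\rho)$ are joined by an $L^{-\kappa}$-path in
$B(g,8L\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(i) Poisson comparison.} Let $B$ be a ball of small radius, to which
each data point contributes a point of $Z$ with probability $b\le1/2$. The law
of $Z\cap B$ has a density with respect to the Poisson process of the same
intensity. On configurations of $j$ points, this density equals
\[
\Pr({\rm Poi}(n-nb)=n-j)\big/\Pr({\rm Poi}(n)=n)\le C .
\]
Our event will depend only on such a ball. We may therefore bound its failure
probability for a Poisson process with intensity between $cn$ and $Cn$.

\textbf{(ii) Clear scales.} Choose $q$ with $(q-1)/2-D\ge2\kappa D$. For
$u\in S_k$ and dyadic $R\in[2\ell,2L_*]$, put $r=R^{1/(2D+2)}$. We take $\ell$
so large that $r\le R/(3\Lambda)$. Call the scale $R$ \emph{clear at $u$} if:
\begin{itemize}[leftmargin=3em]
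\item[(C1)] every open ball of radius $r\rho$ centered in $S_k\cap B(u,2R\rho)$
contains at least two points of $Z_k$;
\item[(C2)] for every $z\in Z_k$ with $R\rho/2<|z-u|\le R\rho$, the shell
$\Pi(z,u,r\rho)$ contains fewer than $q$ points of $Z_k$.
\end{itemize}
Condition on a grid at $u$. Condition (C2) involves only points outside
$B(u,\ell\rho)$. By \eqref{eq:area} and a count of $q$-tuples, it fails with
probability at most $CR^D(r^{D+1}/R)^{q-1}\le CR^{-2\kappa D}$.

For (C1), it suffices to check balls of radius $r\rho/2$ around the points of an
$r\rho/4$-net. If the concentric ball of radius $r\rho/4$ meets $B(u,\ell\rho)$,
the grid supplies two points, provided $\ell$ is large. Otherwise that smaller
ball is unaffected by the conditioning. So (C1) fails with probability at most
$CR^De^{-cr^D}$. Altogether,
\begin{equation}\label{eq:clear}
\Pr(R\text{ is not clear at }u\mid\text{grid at }u)\le CR^{-2\kappa D},
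\end{equation}
with $C$ independent of $\ell$. Now fix $\ell$ so large that these bounds sum to
at most $1/2$. A grid at $u$ has probability at least a constant $\beta>0$.

\textbf{(iii) The event.} Choose $J\asymp\sqrt L$ points of $S_k\cap B(g,L\rho)$
that are more than $6\sqrt L\rho$ apart. Let $G(g,L)$ be the event that
\begin{itemize}[leftmargin=2em]
\item one of them, say $u$, carries a grid and has all scales $R\le2L$ clear;
\item the points of $Z_k\cap B(g,8L\rho)$ are at least $2L^{1-\kappa}\rho$
apart;
\item statement (a) holds.
\end{itemize}
Each chosen point carries a grid with all scales $R\le\sqrt L$ clear with
probability at least $\beta/2$. These $J$ events depend on disjoint balls. Using
\eqref{eq:clear} for the larger scales, we see that the first item fails with
probability at most $(1-\beta/2)^J+CJL^{-\kappa D}$. The second fails with
probability at most $CL^DL^{(1-\kappa)D}$, and the third with probability at
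most $Ce^{-cL}$. This proves the probability bound.

\textbf{(iv) The paths.} If $\Delta(g)\ge t_1$, all points of $Z$ in
$B(g,8L\rho)$ belong to $Z_k$, and Proposition \ref{prop:local}(c) applies to
them.

For each scale $R\le2L$, condition (C1) implies $r_{z'}\le r\rho$ for all
$z'\in Z\cap B(u,3R\rho/2)$. Indeed, if $r_{z'}>r\rho$, the open cap of $S_k$
with center $\nu_{z'}$ and radius $r_{z'}$ contains an open cap of radius
$r\rho$ centered within $r\rho$ of $z'$. That cap has no point of $Z$ except
possibly $z'$, contrary to (C1).

Start at any $z\in Z_k\cap B(g,L\rho)$. While $|z-u|>\ell\rho$, choose the scale
with $R\rho/2<|z-u|\le R\rho$. Apply Lemma \ref{lem:descent} with the radii
$R\rho$ and $r\rho$ and with $\varepsilon=L^{-\kappa}$. Each application moves
strictly closer to $u$ along a path in $B(g,5L\rho)$. We therefore arrive at a
grid point. Lemma \ref{lem:grid}, whose bound on $r_z$ comes from the scale
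$R=2\ell$, completes the proof.
\end{proof}

\subsection{Paths leaving the intersections}

Fix a maximal $\rho$-separated set $\mathcal N_k\subset S_k$; it has $\asymp n$
points. For $u\in S_k$, let $\hat u$ be a nearest point of $\mathcal N_k$. The
restriction of $I-P_l$ to $V_k$ has rank at least $\chi$ for $l\ne k$. Hence
\begin{equation}\label{eq:tube}
\#\{g\in\mathcal N_k\mid\Delta(g)\le t\}\le Cnt^\chi\qquad(t\ge\rho).
\end{equation}
Call $z\in Z$ \emph{deep} if $\Delta(z)\ge t_2$, and \emph{shallow} otherwise. A
few shallow points cut off from the rest would create a spurious zero
eigenvalue. The next proposition excludes this.

\begin{proposition}\label{prop:escape}
With probability tending to one, for every solution, every shallow point $z$ is
joined to a deep point $z^\dagger$ by a $\rho^{3/2}$-path in $B(z,5t_3)$.
\end{proposition}

\begin{proof}
We may assume $K\ge2$. For $j\ne l$, the matrix $(I-P_j)P_l$ is nonzero. So the
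set of $u'$ with $|(I-P_j)P_lu'|<2ct_3$ lies in a slab of width $Cct_3$. For
small $c$, these slabs cannot cover a ball of radius $t_3/2$. For each net point
$g$, take $u'\in B(g,t_3/2)$ outside them and let $u=u(g)=u'/|u'|$. Then
$|u-g|\le t_3$, and for every $l$ the poles $\pm P_lu/|P_lu|$ are at distance at
least $ct_3$ from each $V_j$ with $j\ne l$.

A shallow point $z$ is within $t_2$ of two of the subspaces. Thus
$B(z,\Lambda\bar r)$ stays at distance at least $ct_3/2$ from all the poles. If
also $|z-u|\le2t_3$, then $|P_lu|\ge1/2$ for every $S_l$ that meets this ball.
By \eqref{eq:area}, the expected number of further points in $\Pi(z,u,\bar r)$
is at most $C_qn\bar r^{D+1}/t_3\le L_*^{-3}$. The probability that this shell
contains $q$ points for some such pair $(g,z)$ is at most
$Cn^2L_*^{-3(q-1)}$. This tends to zero for a large fixed $q$.

Exclude that event and assume $\Omega$. Given a shallow $z$, take $u=u(\hat z)$.
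Apply Lemma \ref{lem:descent} with $R=2t_3$, $r=\bar r$ and
$\varepsilon=\rho^{3/2}$ for as long as the current point is shallow. The
separation hypothesis holds since $\varepsilon R\le\rho^{9/4}$. The distance to
$u$ decreases strictly, so the process ends at a deep point. The path stays in
$B(u,3t_3)\subseteq B(z,5t_3)$.
\end{proof}

For deep points we set $z^\dagger=z$. Note that $z^\dagger$ need not lie on the
subspace of $z$.

\section{Characterization of the spectral gap}\label{sec:gap}

Fix $\delta\in(0,1)$; constants may now depend on $\delta$. We need two local
quantities. For $g\in\mathcal N_k$, let $h(g)$ be the supremum of $\rho$ and of
all $r\le1$ for which some open ball of radius $r$, centered in
$S_k\cap B(g,r+\rho)$, contains at most one point of $Z_k$. Put
$N(g)=\#(Z_k\cap B(g,3h(g)))$.

If $h(g)>j\rho$ with $j\ge1$, one of a bounded number of fixed balls of radius
$j\rho/2$ centered on $S_k$ contains at most one point of $Z_k$. Thus
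$\Pr(h(g)>j\rho)\le Ce^{-cj^D}$. It follows that every moment of $h(g)/\rho$ and
of $N(g)$ is bounded, uniformly in $n$ and $g$.

Let $z\in Z_k$ satisfy $\Delta(z)>\bar r$. By Proposition \ref{prop:local}(a)
and (c), if $B(g,\rho)$ contains $z$ or a point $z'$ with $p(z,z')>0$, then
\begin{equation}\label{eq:h}
r_z\le h(g)\qquad\text{and}\qquad z\in B(g,3h(g)).
\end{equation}

\subsection{A Poincar\'e inequality}

\begin{proposition}\label{prop:poin}
With probability at least $1-\delta$, for every solution there is a labeling
$\tau:Z\to\{1,\dots,K\}$ such that
\[
\min_{c_1,\dots,c_K}\ \sum_{z\in Z}\deg(z)\big(f(z)-c_{\tau(z)}\big)^2
\le C\rho^{-2}\E(f)\qquad\text{for all }f\in\R^n .
\]
\end{proposition}

\begin{proof}
Define $\tau(z)$ by $z^\dagger\in S_{\tau(z)}$. For a function $\varphi$ on
$\mathcal N_k$, write $\|\varphi\|_{(s)}=(n^{-1}\sum_g|\varphi(g)|^s)^{1/s}$.

\textbf{(i) The good event.} For a net point $g$, let $L(g)$ be the least dyadic
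$L\in[L_0,L_*]$ for which $G(g,L)$ holds. Since $nL_*^{-(\kappa-2)D}\to0$, it
exists for all $g$ with probability tending to one; otherwise put $L(g)=L_*$.
Let $T(g)=L(g)^{\kappa+2D+2}$. As $\frac34(\kappa+2D+2)<\kappa-2$, Proposition
\ref{prop:block} shows that $T(g)^{3D/4}$ has bounded expectation.

By Markov's inequality, with probability at least $1-\delta$ the following hold
together: the event $\Omega$, the conclusion of Proposition \ref{prop:escape},
all the events $G(g,L(g))$, and, on each $\mathcal N_k$,
\begin{equation}\label{eq:mom}
\|T\|_{(3D/4)}\le C,\qquad\|N\|_{(2D)}\le C .
\end{equation}
The rest of the proof is deterministic. Fix $f$ and $k$.

\textbf{(ii) Local oscillations.} If $\Delta(g)\ge t_1$, let $O(g)$ be the
oscillation of $f$ on $Z_k\cap B(g,L(g)\rho)$. Otherwise let $O(g)=0$. By
\eqref{eq:path} and Proposition \ref{prop:block},
\[
O(g)^2\le T(g)\E_g,\qquad \E_g:=L(g)^{-D-1}\,\E\big(f;B(g,8L(g)\rho)\big).
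\]
If $z\in B(g,8L(g)\rho)$, then $L(g)^{-D-1}\le C(1+|z-g|/\rho)^{-D-1}$. The last
expression has a bounded sum over $g$, so $\sum_g\E_g\le C\E(f)$. Define $a$ and
$b$ by
\[
\frac1a=\frac12+\frac2{3D},\qquad\frac1b=\frac12-\frac1{4D}.
\]
H\"older's inequality and \eqref{eq:mom} give
\begin{equation}\label{eq:osc}
\|O\|_{(a)}^2\le\|T\|_{(3D/4)}\cdot\frac1n\sum_g\E_g\le\frac Cn\,\E(f).
\end{equation}

\textbf{(iii) Most arcs avoid the intersections.} Let $g\in\mathcal N_k$ satisfy
$\Delta(g)\ge t_2/2$, and let $\omega$ be uniform on $S_k$. Call $\omega$
\emph{visible} if $\Delta\ge2t_1$ along the shorter arc from $g$ to $\omega$. We
claim that this has probability at least $3/4$.

A point of the arc has the form $\alpha g+\alpha'\omega$ with
$\alpha,\alpha'\ge0$ and $\alpha+\alpha'\ge1$. Let $Q$ be the restriction of
$I-P_l$ to $V_k$, where $l\ne k$, and suppose that
$|\alpha Qg+\alpha'Q\omega|<2t_1$. Since $|Qg|\ge t_2/2$ and $t_1/t_2\to0$, we
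must have $\alpha'\ge t_2/8$. Hence $\dist(Q\omega,\R Qg)<16t_1/t_2$. Because
$Q$ has rank at least two, this confines $\omega$ to a slab through the origin
of width $Ct_1/t_2\to0$. The claim follows.

\textbf{(iv) A potential estimate.} For every $g'\in\mathcal N_k$, let $F(g')$
be the value of $f$ at a chosen point of $Z_k\cap B(g',L(g')\rho/2)$. Let $c_k$
be a median of $F(\hat\omega)$.

Suppose that two net points $g',g''$ with $\Delta\ge t_1$ are within $2\rho$ of
each other, and that $L(g')\ge L(g'')$. Both chosen points then lie in
$B(g',L(g')\rho)$, so $|F(g')-F(g'')|\le O(g')$. For $g$ as in (iii) and visible
$\omega$, chaining along the arc gives
\[
|F(g)-F(\hat\omega)|\le2\sum O(g'),
\]
where the sum is over the net points within $\rho$ of the arc. With probability
at least $1/4$, the point $\omega$ is visible and
$|F(g)-c_k|\le|F(g)-F(\hat\omega)|$.

In polar coordinates about $g$, one sees that the arc passes within $\rho$ of a
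given $g'$ with probability at most $C\rho^{D-1}(\rho+|g-g'|)^{1-D}$. For $g'$
near $-g$, this uses that $\omega$ must lie within $|g+g'|+\rho$ of $-g$. Now
average over $\omega$, and use $|f(z)-F(\hat z)|\le O(\hat z)$. For every deep
$z\in Z_k$ we obtain
\begin{equation}\label{eq:pot}
|f(z)-c_k|\le C\rho^{-1}(\mathcal IO)(\hat z),\qquad
(\mathcal IO)(g):=\frac1n\sum_{g'}\frac{O(g')}{(\rho+|g-g'|)^{D-1}} .
\end{equation}
The rows and columns of this kernel are bounded in $\|\cdot\|_{(s)}$ for each
$s<D/(D-1)$. Since $a>1$ and $1/a-1/b<1/D$, Young's inequality for integral
operators gives
\begin{equation}\label{eq:young}
\|\mathcal IO\|_{(b)}\le C\|O\|_{(a)} .
\end{equation}

\textbf{(v) Summation.} For $g\in\mathcal N_k$, let $M(g)$ be the total degree
of the points $z$ with $\tau(z)=k$ and $\widehat{z^\dagger}=g$. Deep points
contribute at most $CN(g)$. This follows from \eqref{eq:h} and Proposition
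\ref{prop:local}(d), since in model \eqref{eq:aff} the negative entries of other
columns add at most $C\bar r^2\log n\le1$ to each degree.

On $\Omega$, a ball of radius $6t_3$ contains at most $n_1:=L_*^{5D}$ points of
$Z$. So shallow points contribute at most $Cn_1\log n$ to $M(g)$, and only when
$\Delta(g)\le7t_3$. By \eqref{eq:tube} and \eqref{eq:mom},
\[
\|M\|_{(2D)}\le C+Cn_1t_3^{1/D}\log n\le C .
\]
Since $1/(2D)+2/b=1$, H\"older's inequality and
\eqref{eq:osc}--\eqref{eq:young} yield
\[
\sum_{\tau(z)=k}\deg(z)(f(z^\dagger)-c_k)^2
\le C\rho^{-2}n\,\|M\|_{(2D)}\|\mathcal IO\|_{(b)}^2\le C\rho^{-2}\E(f).
\]
Finally, each point lies in at most $n_1$ of the balls $B(z,5t_3)$ with
$z\in Z$. Proposition \ref{prop:escape} and \eqref{eq:path} therefore give
\[
\sum_z\deg(z)(f(z)-f(z^\dagger))^2\le Cn_1^2\rho^{-3/2}(\log n)\,\E(f)
\le\rho^{-2}\E(f).
\]
The last two displays prove the proposition.
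\end{proof}

\subsection{The first $K+1$ eigenvalues}

Let $t_0=10\bar r$, and let $[s]_0^1$ denote the projection of $s$ onto $[0,1]$.
Define $\psi_k=0$ outside $S_k$, and on $S_k$ put
\[
\psi_k=\big[\Delta/t_0-1\big]_0^1\quad\text{if }\chi>2,\qquad
\psi_k=\Big[\frac{2\log(\Delta/t_0)}{\log(1/t_0)}\Big]_0^1\quad\text{if }\chi=2 .
\]
We identify functions with their vectors of values at the data points.

\begin{theorem}\label{thm:gap}
Suppose Assumption \ref{as} holds, and let $\theta_n$ be given by
\eqref{eq:theta}. For every $\delta\in(0,1)$ there are $C$ and $n_0$ such that,
for $n\ge n_0$, with probability at least $1-\delta$, the following hold for
every solution of \eqref{eq:aff} with any $\lambda\ge0$, and for every solution
of \eqref{eq:lin}.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $C^{-1}n^{-2/(d-1)}\le\gamma_{K+1}\le Cn^{-2/(d-1)}$.
\item $\gamma_K\le C\theta_n\,n^{-2/(d-1)}$.
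\item Each $\psi_k$ equals one at $n/C$ or more data points, and
$\E(\psi_k)\le C\theta_nn\rho^2$. At all but $C\theta_nn$ data points, one of
the $\psi_k$ equals one.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a bounded number of events, each with a suitable fraction of $\delta$.

\textbf{(i) Lower bound.} Every subspace of $\R^n$ of dimension $K+1$ contains
some $f\ne0$ with $\sum_{\tau(z)=k}\deg(z)f(z)=0$ for all $k$. For this $f$, the
minimum in Proposition \ref{prop:poin} is attained at $c_1=\dots=c_K=0$. Hence
$\|f\|_W^2\le C\rho^{-2}\E(f)$, and the min-max principle gives
$\gamma_{K+1}\ge\rho^2/C$.

\textbf{(ii) Energy of a test function.} Let $\psi$ be a deterministic even
function on $\bigcup_kS_k$ that vanishes where $\Delta\le t_0$. For
$g\in\mathcal N_k$, let ${\rm Lip}(g)$ be its Lipschitz constant on
$S_k\cap B(g,3\bar r)$.

The column of a point $z$ uses only points within $2\bar r$ of $\pm z$. So it
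contributes to $\E(\psi)$ only if $\Delta(z)>\bar r$, and then it is supported
on the subspace of $z$. By Proposition \ref{prop:local} and \eqref{eq:h}, its
contribution is at most
\[
C(r_z^2+\bar r^4)\,{\rm Lip}(\hat z)^2\le Ch(\hat z)^2\,{\rm Lip}(\hat z)^2 .
\]
Thus $\E(\psi)\le C\sum_gN(g)h(g)^2{\rm Lip}(g)^2$ for every solution. The right
side does not depend on the solution. By Markov's inequality, outside an event
of any prescribed probability,
\begin{equation}\label{eq:test}
\E(\psi)\le C\rho^2\sum_g{\rm Lip}(g)^2 .
\end{equation}

\textbf{(iii) Upper bounds.} Take $K+1$ fixed nonzero even Lipschitz functions
with disjoint compact supports in $S_1\cap\{\Delta>0\}$. Each has energy at most
$Cn\rho^2$ by \eqref{eq:test}. Each has squared norm at least $cn$, by the law
of large numbers and $\deg\ge1$. The min-max principle gives
$\gamma_{K+1}\le C\rho^2$, which completes (a).

Now apply \eqref{eq:test} and \eqref{eq:tube} to $\psi_k$.
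\begin{itemize}[leftmargin=2em]
\item If $\chi=d$, then $\Delta$ is bounded away from zero, so ${\rm Lip}=0$.
\item If $2<\chi<d$, then
$\sum_g{\rm Lip}(g)^2\le Cnt_0^{\chi-2}\le C\theta_nn$.
\item If $\chi=2$, then ${\rm Lip}(g)\le C/(\Delta(g)\log n)$, and
${\rm Lip}(g)=0$ when $\Delta(g)<t_0/2$. Each of the $O(\log n)$ dyadic ranges
of $\Delta$ contributes at most $Cn/\log^2n$. The sum is again at most
$C\theta_nn$.
\end{itemize}
This proves the energy bound in (c). In the three cases, the part of $S_k$ where
$\psi_k<1$ has area zero, at most $Ct_0^\chi$, and at most $Ct_0$, respectively.
Each of these is at most $C\theta_n$. Markov's inequality and the law of large
numbers give the counts in (c). Part (b) follows from (c) by applying the
min-max principle to the span of the $\psi_k$.
\end{proof}

\section{Spectral clustering on intersecting subspaces}\label{sec:clust}

Let $f_1,\dots,f_K$ be eigenvectors for $\gamma_1,\dots,\gamma_K$ that are
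orthogonal with respect to $\|\cdot\|_W$ and satisfy $\|f_j\|_W^2=n$. Spectral
clustering applies $K$-means to the points $\Phi_i=(f_1(i),\dots,f_K(i))$. We
allow any $K$-means solution whose cost is within a fixed factor $\sigma\ge1$ of
the optimum. The passage from eigenvalues to labels is standard; see, for
example, \cite{LR}.

\begin{theorem}\label{thm:clust}
Suppose Assumption \ref{as} holds. For every $\delta\in(0,1)$ and $\sigma\ge1$
there are $C$ and $n_0$ such that, for $n\ge n_0$, with probability at least
$1-\delta$, the following holds for every solution of \eqref{eq:aff} with any
$\lambda\ge0$, and for every solution of \eqref{eq:lin}. Up to a permutation of
the labels, spectral clustering assigns all but at most $C\theta_nn$ points to
their own subspace.
\end{theorem}

\begin{proof}
Work on the event of Theorem \ref{thm:gap}. Let $\Psi$ be the span of the
$\psi_k$, and $\mathcal F$ the span of the $f_j$. The total degree is at most
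$4n$, so $\|\sum_k\alpha_k\psi_k\|_W^2\asymp n|\alpha|^2$.

For $\psi\in\Psi$, the component orthogonal to $\mathcal F$ has squared norm at
most $\E(\psi)/\gamma_{K+1}\le C\theta_n\|\psi\|_W^2$. The two spaces have the
same dimension, so the same bound holds with their roles exchanged. Let
$\sum_kH_{jk}\psi_k$ be the projection of $f_j$ onto $\Psi$. The singular values
of $H$ are then bounded above and below. Hence its columns $H_k$ are bounded,
and they are at mutual distance at least some constant $c'>0$.

Let $k(i)$ be the true label of $a_i$. From $\deg\ge1$ and Theorem
\ref{thm:gap}(c),
\[
\sum_i|\Phi_i-H_{k(i)}|^2\le C\theta_nn .
\]
The optimal $K$-means cost is no larger. If $\mu(i)$ is the center assigned to
$\Phi_i$, it follows that $\sum_i|\mu(i)-H_{k(i)}|^2\le C\theta_nn$. Thus all
but $C\theta_nn$ indices satisfy $|\mu(i)-H_{k(i)}|<c'/2$. Every subspace has
such an index, since $\theta_n\to0$. So each of the $K$ disjoint open balls of
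radius $c'/2$ about the $H_k$ contains exactly one of the $K$ centers, and all
these indices are labeled correctly.
\end{proof}

\begin{remark}\label{rem:false}
If $\dim(V_k\cap V_l)\ge2$ for some $k\ne l$, then with probability tending to
one every solution has false connections. To see this, choose $\asymp1/\rho$
disjoint balls $B(u,2\rho)$ centered on a short arc of $S_k\cap S_l$. Consider
the event that such a ball contains exactly one point $z$ of $Z_k$, and that
$B(u,\rho/\log n)$ contains both $z$ and a point $z''\in Z_l$. For the Poisson
process these events are independent, and each has probability at least
$c(\log n)^{-2D}$. By the comparison in the proof of Proposition
\ref{prop:block}, one of them occurs with probability tending to one. Inequality
\eqref{eq:comp}, with $p'$ concentrated at $z''$, then gives
$\sum_{z'}p(z,z')|z'-z|^2=o(\rho^2)$. So almost all the weight of this column
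lies outside its own subspace.
\end{remark}

\begin{remark}
The affine constraint is what makes our estimates uniform in $\lambda$. Suppose
it is dropped and $0<\lambda<1$. If $z$ is sufficiently close to $z'$, with the
other points fixed, then $y=z'+(z-\ip z{z'}z')/\lambda$ is a multiplier for the
column that uses $z'$ alone. The drift then has length $|z-z'|$, and Proposition
\ref{prop:local}(b) fails. The possibility that the unconstrained lasso pairs
points in this way was noted in \cite{WWS}. We make no claim for that model.
\end{remark}

\section{Conclusion}\label{sec:concl}

For noiseless unit-norm samples with a density bounded above and below on fixed
linear subspaces of a common dimension $d\ge3$, meeting in codimension at least
two, the graph of sparse subspace clustering has a spectral gap of order
$n^{-2/(d-1)}$ after its first $K$ eigenvalues. This gap outweighs the false
connections, so the unmodified method is consistent. With the affine constraint,
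no tuning of $\lambda$ is needed. Our results do not cover intersections of
codimension one, unequal or growing dimensions, noise, or general affine
subspaces. We also do not know whether the error rate $\theta_n$ is optimal.

\end{document}
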